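\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,parskip}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\BE}{\mathbb E}
\newcommand{\BP}{\mathbb P}
\newcommand{\BR}{\mathbb R}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\calS}{\mathcal S}
\newcommand{\calF}{\mathcal F}
\newcommand{\hD}{\widehat\Delta}
\newcommand{\oY}{\overline Y}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Sharp Thresholds for Nonparametric Variable Screening with Optimal Decision Stumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A simple way to screen $p$ variables from $n$ observations is to rank them by the impurity reduction of their best CART split. Klusowski and Tian proved that this recovers the relevant variables when their marginal projections have smoothness $d$ and variance at least of order $(\log(n)\log(np)/n)^{5d/(6d+5)}$. We determine the exact worst-case variance needed, including its leading constant, whenever $\log\log n\ll\log p\ll n$. For H\"older projections with radius $L$ and sub-Gaussian parameter $\sigma^2$, it is $\kappa_dL^{2/(d+1)}(2\sigma^2\log(p)/n)^{d/(d+1)}$, where $\kappa_d$ is given by an extremal problem and $\kappa_1=\pi/12$. For monotone projections, it is $\sigma^2\log(p)\log(n/\log p)/n$. Above these thresholds the ranking is consistent. Below them, it can fail with probability tending to one, even in additive models with independent predictors. We also show that further CART splits overcome the thresholds: a score with no tuning parameters needs only variance of order $(\log(n)/n)^{2d/(2d+1)}+\log(p)/n$.
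\end{abstract}

\section{Introduction}

When a data set has many more variables than observations, the analysis often begins by discarding the variables that appear unrelated to the response. Marginal screening does this by scoring each variable separately and keeping the highest scores. Sure Independence Screening \cite{FL} uses a linear fit for the score, and Nonparametric Independence Screening (NIS) \cite{FFS} uses a spline fit. The main theoretical question about such a method is how weak a relevant variable can be before an irrelevant one overtakes it.

\subsection{Tree based variable screening}

CART \cite{BFOS} supplies a natural score, namely the reduction in variance achieved by the best split along a variable. Klusowski and Tian \cite{KT} named it the Single-level Decrease in Impurity (SDI). It is the one-split case of the Mean Decrease in Impurity (MDI) used with tree ensembles. They proved that SDI ranks the variables correctly in nonparametric models, under weaker signal conditions than those known for NIS and for sparse additive models (SPAM) \cite{RLLW}. They gave no matching necessary conditions for these models, and they left open whether more splits lead to stronger guarantees.

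\subsection{New contributions}

We address two questions.
\begin{itemize}
\item Exactly how much marginal signal does SDI require?
\item Can a deeper CART tree succeed with less?
\end{itemize}
Our main result answers the first. Theorem \ref{thm:upper} strengthens the two main theorems of \cite{KT} under weaker assumptions. For smoothness $d$, it raises the exponent of the minimum signal from $5d/(6d+5)$ to $d/(d+1)$ and removes a logarithmic factor. Theorem \ref{thm:lower} shows that the resulting conditions, for both smooth and monotone projections, cannot be weakened by any constant factor. To our knowledge, no sharp threshold for SDI over either class was previously known.

For the second question, Theorem \ref{thm:tdi} shows that the largest impurity reductions in an ordinary univariate CART tree raise the exponent to $2d/(2d+1)$. The dimension then enters only through the term $\log(p)/n$, which no method can avoid.

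\subsection{Organization}

Section \ref{sec:setup} describes the setting, earlier work, and the algorithm. Section \ref{sec:prelim} presents two key lemmas. The thresholds for SDI are in Section \ref{sec:sdi}, and multi-level trees are treated in Section \ref{sec:tdi}. Section \ref{sec:compare} compares the guarantees with those of other methods, and Section \ref{sec:end} concludes. We sketch the arguments in the text and give complete proofs in the appendix.

\section{Setup and algorithm}\label{sec:setup}

\subsection{Notation}

The sample mean, variance, and covariance, all normalized by $n$, are written $\overline U$, $\widehat\Var(U)$, and $\widehat\Cov(U,W)$. We put $w(z)=\sqrt{z(1-z)}$ for $z\in[0,1]$. The relation $a\ll b$ means $a/b\to0$.

\subsection{Learning setting}

We observe $n\ge2$ independent copies of $(X_1,\dots,X_p,Y)$. The relevant variables form a set $\calS$ of size $s$, with $1\le s<p$. The \emph{marginal projections} and the \emph{minimum signal strength} are
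\[
f_j(X_j)=\BE[Y\mid X_j],\qquad v=\min_{j\in\calS}\Var(f_j(X_j)).
\]
A ranking is \emph{correct} if every variable in $\calS$ scores strictly higher than every variable outside it. In that case the set $\widehat\calS$ of the top $s$ variables equals $\calS$.

\subsection{Prior art}

Theorems 2 and 3 of \cite{KT}\footnote{Numbering and rates quoted from \cite{KT} refer to the arXiv version.} show that SDI is correct with high probability if
\begin{equation}\label{eq:old}
v\gtrsim\Big(\frac{\log(n)\log(n(p-s))}{n}\Big)^{\frac{5d}{6d+5}}
\qquad\text{or}\qquad
v\gtrsim\frac{\log(n)\log(n(p-s))}{n},
\end{equation}
for smooth and monotone projections respectively. The proofs build on a lower bound for the impurity reduction from \cite{K20} and an upper bound from \cite{Li}. A later inequality \cite{KT24} bounds the impurity reduction from below in terms of total variation. For Lipschitz projections it leads to the sufficient condition $v\gtrsim\sqrt{\log(np)/n}$. When $p\ge n$, this is the order of our threshold at $d=1$, without the constant or the converse.

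Stumps that split at the median were studied in \cite{Kaz}. Banihashem, Hajiaghayi, and Springer \cite{BHS} proved that median and optimal stumps attain the optimal sample size $s\log p$ in linear models. They also treat monotone additive models with independent predictors. There the signal is the squared difference between the means of $f_j$ on the two halves of its domain, which can be as small as order $v^2$. Work on deeper CART trees, such as \cite{KT24,MW,XCT}, mainly concerns prediction error. Minimax variable selection by other means is studied in \cite{CD,BS}, and we return to it in Section \ref{sec:compare}.

\subsection{The SDI algorithm}

Fix a variable $X=X_j$, and write $(X_i,Y_i)$ for the corresponding sample when no confusion can arise. Let
\[
\widehat P(z)=\frac1n\sum_{i}\one(X_i\le z),\qquad
\widehat C(z)=\frac1n\sum_{i}(Y_i-\oY)\one(X_i\le z).
\]
If splitting at $z$ gives two nonempty nodes with response means $\oY_L$ and $\oY_R$, the impurity reduction is
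\begin{equation}\label{eq:delta}
\hD(z;X,Y)=\widehat P(z)(1-\widehat P(z))(\oY_L-\oY_R)^2=\frac{\widehat C(z)^2}{w(\widehat P(z))^2}.
\end{equation}
For other $z$ it is zero. SDI ranks the variables by $\hD(X_j,Y)=\max_z\hD(z;X_j,Y)$.

\section{Preliminaries}\label{sec:prelim}

The first lemma controls an irrelevant variable. Compared with \cite[Lemma 2]{KT}, the constant $12$ in the exponent drops to essentially $2$, and the prefactor $n$ drops to $\log n$. The proof is the blocking argument familiar from the law of the iterated logarithm. See \cite{DE,CKT} for related limit theorems.

\begin{lemma}\label{lem:null}
Suppose $\BE[e^{t(Y-\BE Y)}\mid X]\le e^{t^2\sigma^2/2}$ for all $t\in\BR$. For each $\eta>0$ there is a constant $C_\eta$ such that, for all $\gamma>0$,
\[
\BP\big(\hD(X,Y)>(1+\eta)\gamma\big)\le C_\eta\log(n)\,e^{-n\gamma/(2\sigma^2)}.
\]
\end{lemma}

Now let $X$ be uniform on $[0,1]$, let $f$ be its centered marginal projection, and let $F(z)=\int_0^zf$. The population version of \eqref{eq:delta} is $F(z)^2/w(z)^2$. It stays below $\gamma$ exactly when $|F|\le\sqrt\gamma\,w$. We therefore need to know how large $\int F'^2$ can be when $F$ is both small and smooth.

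Fix an integer $r\ge0$ and $\alpha\in(0,1]$, and put $d=r+\alpha$. For $T\ge1$, let $\calF(T)$ consist of the functions $\Phi$ on $[0,T]$ with
\[
|\Phi|\le1,\qquad|\Phi^{(r+1)}(x)-\Phi^{(r+1)}(y)|\le|x-y|^\alpha .
\]
Define
\[
a(T)=\sup_{\Phi\in\calF(T)}\int_0^T\Phi'^2,\qquad A_d=\inf_{T\ge1}\frac{a(T)}T,\qquad
\kappa_d=A_d\int_0^1w(z)^{\frac{2d}{d+1}}\,dz .
\]
The second lemma shows that $A_d$ is nearly attained by functions that can be placed side by side without increasing the H\"older constant.

\begin{lemma}\label{lem:bump}
We have $0<A_d<\infty$ and $a(T)/T\to A_d$ as $T\to\infty$. For each $\theta\in(0,1)$, there are $T$ and $\Phi\in\calF(T)$, vanishing near $0$ and $T$, such that
\[
\int_0^T\Phi'^2\ge(1-\theta)A_dT,\qquad|\Phi^{(r+1)}(x)|\le\tfrac12\min(x,T-x)^\alpha .
\]
\end{lemma}

\begin{remark}\label{rem:euler}
For integer $d$, the constant is explicit. Let $\varphi_k$ be the Euler spline, that is, the $k$-th mean-zero periodic antiderivative of $\operatorname{sign}(\sin x)$. Write $\langle\cdot\rangle$ for the average over a period. Ligun's inequality \cite{Lig} states that among periodic $\Phi$ with $\Phi^{(d)}$ $1$-Lipschitz, the ratio $\langle\Phi'^2\rangle/\|\Phi\|_\infty^{2d/(d+1)}$ is largest at $\varphi_{d+1}$. Applied to the periodic extension of the function in Lemma \ref{lem:bump}, it bounds $A_d$ from above. A rescaled $\varphi_{d+1}$ attains the bound. Hence
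\[
A_d=\langle\varphi_d^2\rangle\big/\|\varphi_{d+1}\|_\infty^{2d/(d+1)} .
\]
In particular, $A_1=2/3$, $A_2=24^{1/3}/5$, and $\kappa_1=\pi/12$.
\end{remark}

\section{SDI for nonparametric models}\label{sec:sdi}

\subsection{Assumptions}

\begin{assumption}[Marginal model]\label{ass:model}
For every $j$, we have $|f_j|\le B$ and
\[
\BE[e^{t(Y-f_j(X_j))}\mid X_j]\le e^{t^2\sigma^2/2},\qquad t\in\BR .
\]
For $j\notin\calS$, the function $f_j$ is constant.
\end{assumption}

\begin{assumption}[Smooth projections]\label{ass:smooth}
For $j\in\calS$, the variable $X_j$ is uniform on $[0,1]$ and $|f_j^{(r)}(x)-f_j^{(r)}(y)|\le L|x-y|^\alpha$ on $[0,1]$.
\end{assumption}

\begin{assumption}[Monotone projections]\label{ass:mono}
For $j\in\calS$, the function $f_j$ is monotone. The distribution of $X_j$ is arbitrary.
\end{assumption}

Each of the positive results below uses Assumption \ref{ass:model} and one of the other two. The parameters $B$, $\sigma$, $L$, and $d$ are fixed positive numbers.

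\subsection{Discussion of the assumptions}

In \cite{KT}, the response is $Y=g(X_1,\dots,X_p)+\varepsilon$, where $|g|\le B$ and $g$ depends only on the relevant variables. The noise is conditionally sub-Gaussian with some parameter $\sigma_\varepsilon^2$, and the relevant variables are independent of the others. By Hoeffding's lemma, these conditions imply Assumption \ref{ass:model} with $\sigma^2=B^2+\sigma_\varepsilon^2$. We thus cover every model in Theorems 2 and 3 of that paper, and we allow all $d>0$. For a response in $\{0,1\}$, one can take $B=1$ and $\sigma^2=1/4$.

\subsection{Theory for variable ranking and model selection}

The results are expressed through the function
\begin{equation}\label{eq:V}
V(\gamma)=\begin{cases}
\kappa_d\,L^{2/(d+1)}\gamma^{d/(d+1)}&\text{in the smooth case},\\[2pt]
\tfrac12\gamma\log(1/\gamma)&\text{in the monotone case}.
\end{cases}
\end{equation}

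\subsubsection{Preliminary results}

The next two propositions identify $V(\gamma)$ as the largest variance, to first order, that is compatible with an impurity reduction of at most $\gamma$.

\begin{proposition}\label{prop:signal}
Suppose Assumption \ref{ass:model} and either Assumption \ref{ass:smooth} or \ref{ass:mono} hold, and let $\eta\in(0,1)$. There are $\gamma_0,C>0$, depending only on $\eta$ and the fixed parameters, such that if $j\in\calS$, $0<\gamma\le\gamma_0$, and $\Var(f_j(X_j))\ge(1+\eta)V(\gamma)$, then
\[
\BP\big(\hD(X_j,Y)\le\gamma\big)\le Ce^{-n\gamma/(2\sigma^2)} .
\]
\end{proposition}

\begin{proposition}\label{prop:extremal}
Let $\eta\in(0,1)$. In each of the two cases, and for all small $\gamma$, there is a function $f=f_\gamma$ on $[0,1]$ satisfying the corresponding smoothness or monotonicity condition such that
\[
\int_0^1f=0,\qquad\Big|\int_0^zf\Big|\le\sqrt\gamma\,w(z)\ \text{ for all }z,\qquad\int_0^1f^2\ge(1-\eta)V(\gamma).
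\]
Moreover, $\|f_\gamma\|_\infty\to0$ as $\gamma\to0$.
\end{proposition}

\begin{proof}[Proof sketch of Propositions \ref{prop:signal} and \ref{prop:extremal}]
At the probability level we need, the error $\widehat C-F$ is of order $\sqrt\gamma$. A uniform bound on it would therefore lose the constant. On a short interval, however, this error is nearly constant, and adding a constant to $F$ does not change $\int F'^2$. In the smooth case, we apply the definition of $a(T)$ on each short interval and sum. In the monotone case, we average over split points as in \cite{K20,KT}, after truncating the extreme quantiles.

The smooth extremal function has an antiderivative that oscillates between $\pm\sqrt\gamma\,w$. The monotone one is a truncation of $-\sqrt\gamma\,w'$, a continuous version of the noiseless example in \cite[Remark 2]{KT}. Details are in Appendices \ref{app:signal} and \ref{app:extremal}.
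\end{proof}

\subsubsection{Main results}

\begin{theorem}\label{thm:upper}
Suppose Assumption \ref{ass:model} and either Assumption \ref{ass:smooth} or \ref{ass:mono} hold, and let $\eta\in(0,1)$. There are $\gamma_0,C>0$, depending only on $\eta$ and the fixed parameters, such that if $0<\gamma\le\gamma_0$ and $v\ge(1+\eta)V(\gamma)$, then the SDI ranking is correct with probability at least
\[
1-C\,p\log(n)\exp\Big(-\frac{n\gamma}{2\sigma^2}\Big).
\]
\end{theorem}

Since $v\le B^2$, it follows that for every $v>0$ the failure probability is at most
\[
Cp\log(n)\exp\big(-c\,nv^{1+1/d}\big)\qquad\text{or}\qquad Cp\log(n)\exp\Big(-\frac{c\,nv}{\log(2B^2/v)}\Big),
\]
respectively, for a constant $c>0$. The corresponding exponents in \cite{KT} are of order $nv^{6/5+1/d}/\log n$ and $nv/\log n$.

To state the converse, put
\[
\gamma^*=\frac{2\sigma^2\log p}{n},\qquad v^*=V(\gamma^*).
\]

\begin{theorem}[Sharp threshold]\label{thm:lower}
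Let $n\to\infty$ with $\log\log n\ll\log p\ll n$, and fix $\eta\in(0,1)$. The following hold in both the smooth and the monotone case.
\begin{enumerate}
\item[(i)] Uniformly over all $s$ and all models that satisfy the assumptions and have $v\ge(1+\eta)v^*$, SDI has $\BP(\widehat\calS=\calS)\to1$.
\item[(ii)] Let $\varepsilon$ have any mean-zero law whose smallest sub-Gaussian parameter is $\sigma^2$. Suppose $s\le p/2$ and $sv^*\to0$. Then there are additive models $Y=\sum_{j\le s}g_j(X_j)+\varepsilon$, with predictors that are i.i.d.\ uniform and independent of $\varepsilon$, for which $v\ge(1-\eta)v^*$ and SDI has $\BP(\widehat\calS=\calS)\to0$. For large $n$, these models satisfy Assumption \ref{ass:smooth} (respectively \ref{ass:mono}) and satisfy Assumption \ref{ass:model} with parameter $\sigma^2+o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch of Theorems \ref{thm:upper} and \ref{thm:lower}]
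Theorem \ref{thm:upper} and part (i) follow from Lemma \ref{lem:null} and Proposition \ref{prop:signal}. For part (ii), we take $g_1$ from Proposition \ref{prop:extremal} with $\gamma$ slightly below $\gamma^*$. We then show that some irrelevant variable scores nearly $\gamma^*$ by splitting off a number of observations of order $\log p$. See Appendix \ref{app:main}.
\end{proof}

\subsection{Minimum signal strengths}

Written out, the two thresholds are
\begin{equation}\label{eq:thresholds}
v^*=\kappa_dL^{\frac2{d+1}}\Big(\frac{2\sigma^2\log p}{n}\Big)^{\frac d{d+1}}
\qquad\text{and}\qquad
v^*\sim\frac{\sigma^2\log p}{n}\,\log\frac{n}{\log p}.
\end{equation}
For Lipschitz projections, the first is $\frac\pi{12}L\sigma\sqrt{2\log(p)/n}$.

The thresholds do not depend on $s$ in the range of Theorem \ref{thm:lower}, even when $s$ is a power of $p$. They depend on the noise through its sub-Gaussian parameter, which may be much larger than its variance. The reason is that splits near the ends of the sample pick up large deviations. The same constant governs the maximal standardized increment of a random walk \cite{Shao,KW}.

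\section{Screening with multi-level trees}\label{sec:tdi}

To go below \eqref{eq:thresholds}, we must change the score. For each $j$, grow a CART tree for $Y$ using only $X_j$, until every leaf contains a single value of $X_j$. Ties between splits are broken arbitrarily. Let $\Gamma(t)$ be the impurity reduction of the split at node $t$, multiplied by the fraction of the sample in $t$.

The MDI of this tree is $\sum_t\Gamma(t)$. It equals $\widehat\Var(Y)$ for every continuous variable, so it cannot rank them. We keep only its leading terms. Let $G_{j,K}$ be the sum of the $K$ largest values of $\Gamma(t)$, or of all of them if there are fewer than $K$. Define the \emph{Truncated Decrease in Impurity} (TDI) by
\[
R_j=\max_{K\ge1}\frac{G_{j,K}}{K\log n+\log p}.
\]
This score requires no knowledge of $d$, $L$, $B$, or $\sigma$. Apart from sorting, each level of each tree costs $O(n)$ operations.

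\begin{theorem}\label{thm:tdi}
Suppose Assumption \ref{ass:model} holds. Suppose also that for each $j\in\calS$ there are $K\ge1$ and a partition of $\BR$ into at most $K+1$ intervals such that $h_j(X_j)$, the conditional mean of $Y$ given the interval containing $X_j$, satisfies
\begin{equation}\label{eq:step}
\Var(h_j(X_j))\ge30000\,(B^2+\sigma^2)\,\frac{K\log n+\log p}{n}.
\end{equation}
Then, with probability at least $1-1/(np)$,
\[
\max_{j\notin\calS}R_j\le\frac{16\sigma^2}n<\min_{j\in\calS}R_j .
\]
Under Assumption \ref{ass:smooth} or \ref{ass:mono}, such partitions exist whenever, respectively,
\begin{equation}\label{eq:tdirate}
v\ge C\Big[\Big(\frac{\log n}n\Big)^{\frac{2d}{2d+1}}+\frac{\log p}n\Big]
\qquad\text{or}\qquad
v\ge C\,\frac{\log^2n+\log p}n,
\end{equation}
where $C$ depends only on the fixed parameters.
\end{theorem}

\begin{proof}[Proof sketch of Theorem \ref{thm:tdi}]
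The early splits may miss the signal altogether. Yet along any path of splits with small impurity reductions, the node mean changes very little, however long the path is. Any variance explained by a step function must therefore show up in large impurity reductions somewhere in the tree. For irrelevant variables, a union bound over sets of $K$ splits suffices. See Appendix \ref{app:tdi}.
\end{proof}

\section{Comparing the guarantees with other methods}\label{sec:compare}

\paragraph{\textit{Minimum signal strength}}
Let $p$ be polynomial in $n$, and ignore logarithms. Each guarantee then has the form $v\gtrsim n^{-\beta}$, with $\beta$ as below. The entries for SPAM and NIS are those derived in \cite[Section 6]{KT}. Those two methods are analyzed under different conditions on the design.
\begin{center}
\begin{tabular}{lccccc}
\hline
&SPAM&NIS&SDI in \cite{KT}&SDI (sharp)&TDI\\ \hline
General $d$&--&$\frac{2d}{4d+5}$&$\frac{5d}{6d+5}$&$\frac d{d+1}$&$\frac{2d}{2d+1}$\\[3pt]
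$d=2$&$4/15$&$4/13$&$10/17$&$2/3$&$4/5$\\ \hline
\end{tabular}
\end{center}

\paragraph{\textit{Linear and monotone models}}
For linear models, \cite{BHS} removed the extra logarithmic factor in \eqref{eq:old}. Theorem \ref{thm:lower} shows that this is impossible over the monotone class. The factor $\log n$ can be reduced to $\log(n/\log p)$ and no further.

\paragraph{\textit{Arbitrary selection methods}}
Take $s=1$, i.i.d.\ uniform predictors, and $Y=\sqrt{12v}\,(X_j-1/2)+\varepsilon$ with independent $\varepsilon\sim\mathcal N(0,\sigma^2/2)$. For small $v$, all three assumptions hold. The law of the sample has Kullback--Leibler divergence $nv/\sigma^2$ from the law with no signal. By Fano's inequality, every method errs for some $j$ with probability at least $1-(nv/\sigma^2+\log2)/\log p$. Hence $v\gtrsim\log(p)/n$ is necessary.

TDI is therefore rate optimal among all methods when $\log p\gtrsim n^{1/(2d+1)}(\log n)^{2d/(2d+1)}$ in the smooth case, and when $\log p\gtrsim\log^2n$ in the monotone case. We do not claim this for smaller $p$. In Gaussian white noise with one relevant variable of Sobolev smoothness $d$, the optimal order is $(\log(p)/n^2)^{2d/(4d+1)}+\log(p)/n$ \cite{CD}, which is below \eqref{eq:tdirate} when $p$ is small.

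\section{Discussion and conclusion}\label{sec:end}

We have found the exact signal strength at which an optimal decision stump screens smooth or monotone marginal projections correctly. The stump sees a projection only through its antiderivative, and the threshold measures how much variance a small antiderivative can hide. Deeper splits recover much of this variance without any tuning.

Some questions remain. Our converse requires $\log p\gg\log\log n$, and the constants in Theorem \ref{thm:tdi} are not optimized. Both scores are also marginal, so neither detects a variable with a constant projection. A comparable theory for the MDI of a tree grown on all variables at once would be of interest.

\appendix

\section{Proof of Lemmas \ref{lem:null} and \ref{lem:bump}}

\begin{proof}[Proof of Lemma \ref{lem:null}]
Condition on the $X_i$ and sort the sample by them, breaking ties by index. Let $S_k$ be the sum of the first $k$ values of $Y_i-\BE Y$, and let
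\[
Z_k=\frac{S_k-(k/n)S_n}{\sqrt{k(n-k)/n}},\qquad1\le k<n .
\]
By \eqref{eq:delta}, $n\hD(X,Y)\le\max_kZ_k^2$. Each $Z_k$ is a linear combination of independent sub-Gaussian variables whose squared coefficients sum to one. It is therefore sub-Gaussian with parameter $\sigma^2$.

Choose $\theta>0$ with $(1+\sqrt{2\theta}+\theta)^2\le1+\eta$, and put $x=\sqrt{n\gamma}$. Cover the integers in $[1,n/2]$ by at most $1+\log(n)/\log(1+\theta)$ blocks $[l,(1+\theta)l]\cap[1,n/2]$, with $l$ an integer. For one block, the sub-Gaussian tail bound and its maximal version show that, with probability at least $1-6e^{-x^2/(2\sigma^2)}$,
\[
|Z_l|\le x,\qquad\max_{k\text{ in the block}}|S_k-S_l|\le\sqrt{\theta l}\,x,\qquad|S_n|\le\sqrt n\,x .
\]
On the block, $k(n-k)/n\ge l(n-l)/n\ge l/2$. Hence
\[
|Z_k|\le|Z_l|+\sqrt{2/l}\,\Big(|S_k-S_l|+\frac{\theta l}n|S_n|\Big)\le(1+\sqrt{2\theta}+\theta)x .
\]
Take a union bound over the blocks, and reverse the order of the sample to treat $k>n/2$.
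\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bump}]
Here $C$ denotes constants depending only on $d$. Let $\Psi\in\calF(T)$ and $x\in[0,T]$. On a unit subinterval containing $x$, the Taylor polynomial of $\Psi$ of degree $r+1$ at $x$ is within $1$ of $\Psi$, and so is bounded by $2$. Equivalence of norms on polynomials gives
\begin{equation}\label{eq:deriv}
|\Psi^{(i)}|\le C,\qquad0\le i\le r+1 .
\end{equation}
Thus $a(T)\le CT$. Restricting functions to subintervals shows that $a$ is subadditive. For fixed $T_0\ge1$ and $T\ge T_0$, write $T=kT_0+T'$ with $T'\in[T_0,2T_0)$. Then $a(T)\le ka(T_0)+2CT_0$, which proves $a(T)/T\to A_d<\infty$. The function $\frac12\sin x$ shows that $A_d>0$.

Let $\ell\ge1$ and $T>4\ell$. Choose $\Psi\in\calF(T)$ with $\int\Psi'^2\ge A_dT-1$. Choose a smooth $\chi$ with values in $[0,1]$ that vanishes outside $[\ell,T-\ell]$, equals one on $[2\ell,T-2\ell]$, and has $|\chi^{(i)}|\le C/\ell$ for $1\le i\le r+2$. By Leibniz's rule and \eqref{eq:deriv}, $(\chi\Psi)^{(r+1)}-\chi\Psi^{(r+1)}$ and its derivative are bounded by $C/\ell$. Also,
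\begin{align*}
|\chi(x)\Psi^{(r+1)}(x)-\chi(y)\Psi^{(r+1)}(y)|
&\le|x-y|^\alpha+C\min(1,|x-y|/\ell)\\
&\le(1+C\ell^{-\alpha})|x-y|^\alpha .
\end{align*}
Hence $\Phi=\chi\Psi/(1+C\ell^{-\alpha})$ belongs to $\calF(T)$ for a suitable $C$. Since $\Phi^{(r+1)}$ is bounded by $C$ and vanishes within distance $\ell$ of the endpoints, the pointwise bound holds for large $\ell$. Finally,
\[
\int\Phi'^2\ge\frac{A_dT-1-C\ell}{(1+C\ell^{-\alpha})^2}.
\]
Choose $\ell$ large, and then $T$ large.
\end{proof}

\section{Proof of Proposition \ref{prop:signal}}\label{app:signal}

We begin with two standard concentration bounds.

\begin{lemma}\label{lem:window}
Let $(X_i,W_i)$ be i.i.d.\ copies of $(X,W)$, where $X$ is uniform on $[0,1]$ and $\BE[\cosh(tW)\mid X]\le e^{t^2\tau^2/2}$ for all $t$. Let $J=(b,b+q]\subset[0,1]$ and $0<u\le4\tau\sqrt q$. With probability at least $1-4e^{-nu^2/(16\tau^2)}$,
\[
\sup_{z\in J}\Big|\frac1n\sum_iW_i\one(b<X_i\le z)-\BE[W\one(b<X\le z)]\Big|\le u\sqrt q .
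\]
\end{lemma}

\begin{proof}
Let $D$ be $n$ times the supremum, and let $\xi_i$ be independent random signs. By symmetrization,
\[
\BE e^{tD}\le\BE\exp\Big(2t\sup_{z\in J}\Big|\sum_i\xi_iW_i\one(b<X_i\le z)\Big|\Big).
\]
Given the data, this supremum is a maximum of partial sums of independent symmetric variables. L\'evy's inequality and $e^{|x|}\le2\cosh x$ give, for $0<t\le1/(2\tau)$,
\[
\BE e^{tD}\le4\big(\BE\cosh(2tW\one(X\in J))\big)^n\le4\big(1+q(e^{2t^2\tau^2}-1)\big)^n\le4e^{4nqt^2\tau^2}.
\]
Apply Markov's inequality with $t=u/(8\tau^2\sqrt q)$.
\end{proof}

\begin{lemma}\label{lem:var}
If $|U|\le B$, $\nu=\Var(U)$, and $\theta\in(0,1)$, then
\[
\BP\big(\widehat\Var(U)<(1-\theta)\nu\big)\le3e^{-n\theta^2\nu/(32B^2)}.
\]
\end{lemma}

\begin{proof}
Let $W=(U-\BE U)^2$, so that $\widehat\Var(U)=\overline W-(\overline U-\BE U)^2$ and $\BE W^2\le4B^2\nu$. Since $W\ge0$, the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ yields $\BP(\overline W<\nu-t)\le e^{-nt^2/(2\BE W^2)}$. Use this with $t=\theta\nu/2$. Hoeffding's inequality gives $\BP((\overline U-\BE U)^2>\theta\nu/2)\le2e^{-n\theta\nu/(4B^2)}$. Add the two bounds.
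\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:signal}, smooth case]
Write $X=X_j$ and $f=f_j$. Subtract a constant so that $\BE Y=0$ and $|f|\le2B$, and let $F(z)=\int_0^zf$. Lemma \ref{lem:window} applies to $W=Y$ with $\tau^2=4B^2+\sigma^2$. Put $Q=\sqrt8\,\tau/\sigma$.

Fix an integer $m$, to be chosen below, and suppose $\gamma\le\sigma^2/m^2$. Divide $(0,1]$ into $m$ intervals $J=(b,b+1/m]$. Apply Lemma \ref{lem:window} with $u=Q\sqrt\gamma$ to each $J$ and to $(0,1]$. Apply also the Dvoretzky--Kiefer--Wolfowitz inequality $\BP(\sup_z|\widehat P(z)-z|>1/m)\le2e^{-2n/m^2}$ \cite{Mas}. With probability at least $1-(4m+6)e^{-n\gamma/(2\sigma^2)}$, we then have
\[
|\oY|\le Q\sqrt\gamma,\qquad\sup_z|\widehat P(z)-z|\le1/m,
\]
and, for every $J$ and $z\in J$,
\[
\Big|\frac1n\sum_iY_i\one(b<X_i\le z)-(F(z)-F(b))\Big|\le Q\sqrt{\gamma/m}.
\]
Suppose that these bounds hold and that $\hD(X,Y)\le\gamma$. We derive a contradiction.

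The average in the last display equals $\widehat C(z)-\widehat C(b)+\oY(\widehat P(z)-\widehat P(b))$. By \eqref{eq:delta} and $|w(x)-w(y)|\le\sqrt{|x-y|}$,
\[
|\widehat C(z)|\le\sqrt\gamma\,w(\widehat P(z))\le\sqrt\gamma\,\big(w(b)+\sqrt{2/m}\big).
\]
Also $\widehat P(z)-\widehat P(b)\le3/m$. With $c_J=F(b)-\widehat C(b)$, it follows that
\[
\sup_{z\in J}|F(z)-c_J|\le M_J:=\sqrt\gamma\,\Big(w(b)+\frac{2+4Q}{\sqrt m}\Big).
\]
Put $h_J=(M_J/L)^{1/(d+1)}$ and $T_J=1/(mh_J)$. For small $\gamma$ we have $T_J\ge1$, and the function $x\mapsto(F(b+h_Jx)-c_J)/M_J$ belongs to $\calF(T_J)$. Therefore
\[
\int_Jf^2\le\frac{M_J^2}{h_J}\,a(T_J)=\frac1m\,L^{\frac2{d+1}}M_J^{\frac{2d}{d+1}}\,\frac{a(T_J)}{T_J}.
\]
Summing over $J$ gives
\[
\Var(f(X))\le L^{\frac2{d+1}}\gamma^{\frac d{d+1}}\cdot\frac1m\sum_J\Big(w(b)+\frac{2+4Q}{\sqrt m}\Big)^{\frac{2d}{d+1}}\frac{a(T_J)}{T_J}.
\]
For fixed $m$, each $a(T_J)/T_J$ tends to $A_d$ as $\gamma\to0$, by Lemma \ref{lem:bump}. As $m\to\infty$, the remaining Riemann sum tends to $\int w^{2d/(d+1)}$. Choose $m$ large, and then $\gamma_0$ small. The right side is then less than $(1+\eta)V(\gamma)$, which is the desired contradiction.
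\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:signal}, monotone case]
Changing the sign of $Y$ if necessary, assume that $f=f_j$ is nondecreasing. Sort the sample by $X=X_j$. Put $U_i=f(X_i)$ and $\hat\nu=\widehat\Var(U)$. Summation by parts gives
\[
\widehat\Cov(U,Y)=-\sum_{k=1}^{n-1}(U_{k+1}-U_k)\,\frac1n\sum_{i\le k}(Y_i-\oY).
\]
If $U_{k+1}>U_k$, then $X_{k+1}>X_k$, so there is a split after observation $k$. Thus $\hD(X,Y)\le\gamma$ implies
\[
\widehat\Cov(U,Y)\le\sqrt\gamma\sum_k(U_{k+1}-U_k)\,w(k/n).
\]
Assume $\gamma<1/2$ and let $\tilde w=(w-w(\gamma))_+$. Then $w\le\tilde w+\sqrt\gamma$. Since $w'(z)^2=\frac1{4z(1-z)}-1$, we also have $\int\tilde w'^2\le\frac12\log(1/\gamma)$. A second summation by parts and the Cauchy--Schwarz inequality give
\begin{align*}
\sum_k(U_{k+1}-U_k)\,\tilde w(k/n)
&=-\sum_{i=1}^n(U_i-\overline U)\int_{(i-1)/n}^{i/n}\tilde w'\\
&\le\sqrt{\tfrac12\hat\nu\log(1/\gamma)} .
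\end{align*}
As $U_n-U_1\le2B$, the event $\hD(X,Y)\le\gamma$ implies
\begin{equation}\label{eq:covup}
\widehat\Cov(U,Y)\le\sqrt{\hat\nu\,V(\gamma)}+2B\gamma .
\end{equation}

Given the $X_i$, the variable $\widehat\Cov(U,Y-U)$ is sub-Gaussian with parameter $\sigma^2\hat\nu/n$. Hence, with probability at least $1-e^{-n\gamma/(2\sigma^2)}$,
\begin{equation}\label{eq:covlow}
\widehat\Cov(U,Y)\ge\hat\nu-\sqrt{\hat\nu\gamma}.
\end{equation}
Note that $V(\gamma)/\gamma\to\infty$ as $\gamma\to0$. For small $\gamma$, Lemma \ref{lem:var} with $\theta=\eta/4$ therefore gives $\hat\nu\ge(1+\eta/2)V(\gamma)\ge\gamma$ with probability at least $1-3e^{-n\gamma/(2\sigma^2)}$. On this event, \eqref{eq:covup} and \eqref{eq:covlow} together would give
\[
\sqrt{(1+\eta/2)V(\gamma)}\le\sqrt{\hat\nu}\le\sqrt{V(\gamma)}+(1+2B)\sqrt\gamma ,
\]
which is false for small $\gamma$. The proposition follows with $C=4$.
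\end{proof}

\section{Proof of Proposition \ref{prop:extremal}}\label{app:extremal}

\emph{Smooth case.} Take $\Phi$ and $T$ from Lemma \ref{lem:bump} with $\theta=\eta/2$. Divide $[0,1]$ into $m$ equal intervals. For each interval $J$ other than the first and the last, put
\[
M_J=\sqrt\gamma\,\min_Jw,\qquad h_J=(M_J/L)^{1/(d+1)}.
\]
Place $\lfloor1/(mTh_J)\rfloor$ translates of $z\mapsto M_J\Phi(z/h_J)$ side by side in $J$. Let $F$ be the resulting function, extended by zero, and let $f=F'$. Then $F(0)=F(1)=0$ and $|F|\le\sqrt\gamma\,w$.

Within one translate, $F^{(r+1)}$ has H\"older constant at most $M_J/h_J^{d+1}=L$. Suppose $z$ and $z'$ do not lie in a common translate. Any translate containing one of them then has an endpoint between them. The pointwise bound in Lemma \ref{lem:bump} shows that $|F^{(r+1)}|\le\frac L2|z-z'|^\alpha$ at both points. So $f$ satisfies the H\"older condition everywhere.

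For fixed $m$ and $\gamma\to0$, we have $\|f\|_\infty=O(\max_JM_J/h_J)\to0$ and
\[
\int f^2\ge(1-\eta/2-o(1))\,A_dL^{\frac2{d+1}}\gamma^{\frac d{d+1}}\cdot\frac1m\sum_J\big(\min_Jw\big)^{\frac{2d}{d+1}}.
\]
It remains to choose $m$ large.

\emph{Monotone case.} Let $\delta=\gamma\log(1/\gamma)$. Set $f=-\sqrt\gamma\,w'$ on $[\delta,1-\delta]$, and extend $f$ continuously by constants. Since $w$ is concave and symmetric about $1/2$, the function $f$ is nondecreasing, has mean zero, and satisfies $|f|\le\sqrt\gamma\,|w'|$. Integrating from the nearer endpoint gives $|\int_0^zf|\le\sqrt\gamma\,w(z)$. Finally, $\|f\|_\infty^2\le\gamma/(2\delta)\to0$, and
\[
\int f^2\ge\gamma\Big(\frac12\log\frac{1-\delta}\delta-1\Big)=(1-o(1))V(\gamma).
\]
This completes the proof. \qed

\section{Proof of Theorems \ref{thm:upper} and \ref{thm:lower}}\label{app:main}

We use repeatedly that $V(\gamma)/\gamma$ is decreasing.

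\begin{proof}[Proof of Theorem \ref{thm:upper} and Theorem \ref{thm:lower}(i)]
Define $\eta'$ by $(1+\eta')^2=1+\eta$. Then $v\ge(1+\eta)V(\gamma)$ implies $v\ge(1+\eta')V((1+\eta')\gamma)$. Apply Proposition \ref{prop:signal} at level $(1+\eta')\gamma$ to each relevant variable, and Lemma \ref{lem:null} with $\eta'$ to each irrelevant one. By a union bound, with the probability stated in Theorem \ref{thm:upper},
\[
\max_{j\notin\calS}\hD(X_j,Y)\le(1+\eta')\gamma<\min_{j\in\calS}\hD(X_j,Y).
\]
For Theorem \ref{thm:lower}(i), apply Theorem \ref{thm:upper} with $\eta'$ and $\gamma=(1+\eta')\gamma^*\to0$. The failure probability is at most $Cp^{-\eta'}\log n\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(ii)]
Let $\gamma=(1-\eta/2)\gamma^*$, so that $\gamma\to0$ and $n\gamma\gg\log\log n$. Let $g_1=f$ be given by Proposition \ref{prop:extremal} with $\eta/2$ in place of $\eta$. For $2\le j\le s$, let $g_j(x)=\sqrt{12v^*}(x-1/2)$. The marginal projections of the relevant variables are the $g_j$, and
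\[
v\ge(1-\eta/2)^2v^*\ge(1-\eta)v^*.
\]
Moreover, $\sum_j\|g_j\|_\infty^2\le\|f\|_\infty^2+3sv^*\to0$. By independence and Hoeffding's lemma, the assumptions hold as claimed, and $Y-\varepsilon\to0$ in probability. We show that some irrelevant variable strictly outranks $X_1$ with probability tending to one.

\emph{Step 1: $\hD(X_1,Y)\le(1+o_P(1))\gamma$.}
Let $F(z)=\int_0^zf$. Apply Lemma \ref{lem:window} to $W=Y$ and to $W=1$, on each interval $(0,q]$ with $q=2^{-l}\in[\gamma,1]$. Take $u=\theta\sqrt\gamma$, where $\theta>0$ is an arbitrarily small constant. There are $O(\log n)$ such intervals and $\tau$ can be taken constant, so the total failure probability tends to zero. Hence $\oY=o_P(\sqrt\gamma)$ and, uniformly over $z\in[\gamma,1/2]$,
\[
\widehat P(z)=z+o_P(\sqrt{\gamma z})=(1+o_P(1))z,\qquad\widehat C(z)=F(z)+o_P(\sqrt{\gamma z}).
\]
Since $|F|\le\sqrt\gamma\,w$, formula \eqref{eq:delta} gives $\hD(z;X_1,Y)\le(1+o_P(1))\gamma$ uniformly on this range.

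For $z<\gamma$, the first expression in \eqref{eq:delta} and the triangle inequality give
\[
\hD(z;X_1,Y)^{1/2}\le2\|f\|_\infty\widehat P(\gamma)^{1/2}+\hD(X_1,Y-f(X_1))^{1/2}.
\]
The first term is $o_P(\sqrt\gamma)$ because $\|f\|_\infty\to0$. The second is $o_P(\sqrt\gamma)$ by Lemma \ref{lem:null}. Replacing $X_1$ by $1-X_1$ handles $z>1/2$.

\emph{Step 2: $\max_{j>s}\hD(X_j,Y)\ge(1-o_P(1))\gamma^*$.}
Fix $\theta\in(0,1)$. Let $\Lambda(t)=\log\BE e^{t\varepsilon}$, and let $I$ be its convex conjugate. There is an $x$ with $I(x)<x^2/(2(1-\theta)\sigma^2)$. Otherwise, convex duality would give $\Lambda(t)\le(1-\theta)\sigma^2t^2/2$ for all $t$, contradicting the minimality of $\sigma^2$. Since $I\ge0$, we have $x\ne0$. As $\hD$ is unchanged when $Y$ changes sign, we may assume $x>0$. Choose $y\in(0,x)$ such that
\[
I(x)<\beta:=\frac{y^2}{2(1-\theta)\sigma^2}.
\]
The lower bound in Cram\'er's theorem \cite[Theorem 2.2.3]{DZ} states that the mean $\bar\varepsilon_b$ of $b$ independent copies of $\varepsilon$ satisfies $\liminf_bb^{-1}\log\BP(\bar\varepsilon_b>y)\ge-I(x)$. We can therefore fix an integer $b$ and a constant $c>0$ with $\BP(\bar\varepsilon_b>y)\ge e^{-b\beta}+2c$.

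Call an ordered $b$-tuple of distinct observations \emph{good} if its mean response exceeds $y$. The fraction $H_n$ of good tuples is a bounded U-statistic of fixed order, so its variance is $O(1/n)$. Since $Y-\varepsilon\to0$ in probability, $\liminf\BE H_n\ge\BP(\bar\varepsilon_b>y)$. Thus $H_n\ge e^{-b\beta}+c$ with probability tending to one. Condition on responses for which this holds.

The irrelevant variables order the sample by independent uniform permutations. Let $k$ be the largest multiple of $b$ not exceeding $(1-\theta)\log(p)/\beta$. Then $k\to\infty$ and $k=o(n)$. For one variable, reveal the first $k$ observations in blocks of size $b$. Each block is uniform among the tuples that avoid the earlier blocks, and at most a fraction $bk/n$ of all tuples fail to avoid them. For large $n$, each block is therefore good with conditional probability at least $H_n-bk/n\ge e^{-b\beta}$.

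All $k/b$ blocks are thus good with probability at least $e^{-k\beta}\ge p^{-(1-\theta)}$. There are at least $p/2$ irrelevant variables, so this happens for one of them with probability at least $1-\exp(-p^\theta/2)$. Split that variable after observation $k$. Since $\oY=o_P(1)$, the impurity reduction is at least
\[
\frac kn(\oY_L-\oY)^2\ge\frac kn\,(y-o_P(1))^2=(1-o_P(1))(1-\theta)^2\gamma^* .
\]
As $\theta$ is arbitrary, Step 2 follows. Together, the two steps prove the claim.
\end{proof}

\section{Proof of Theorem \ref{thm:tdi}}\label{app:tdi}

Fix $j$ and sort the sample by $X_j$. In the next lemma, an \emph{interval} is the set of observations whose value of $X_j$ lies in an interval of $\BR$. We write $|u|$ for the fraction of the sample in $u$ and $\oY_u$ for its mean response. Empty intervals are omitted from sums.

\begin{lemma}\label{lem:tree}
For any data and any partition $\Pi$ into at most $K+1$ intervals,
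\[
\sum_{I\in\Pi}|I|(\oY_I-\oY)^2\le213\,G_{j,K}.
\]
\end{lemma}

\begin{proof}
Put $\lambda=G_{j,K}/K$. The split at a node $t$ is optimal, so every initial or final subinterval $u$ of $t$ satisfies
\begin{equation}\label{eq:greedy}
|u|(\oY_u-\oY_t)^2\le\Gamma(t).
\end{equation}

\emph{Step 1: paths of small splits.} Let $t_0\supset\dots\supset t_m$ be a downward path with $\Gamma(t_i)\le\lambda$ for all $i<m$. We claim that
\begin{equation}\label{eq:path}
|t_m|(\oY_{t_m}-\oY_{t_0})^2\le68\lambda .
\end{equation}
For $i<l$, the set $t_i\setminus t_l$ is the union of an initial and a final subinterval of $t_i$. The residuals from $\oY_{t_i}$ sum to zero over $t_i$, so \eqref{eq:greedy} gives
\[
|t_l|\,|\oY_{t_l}-\oY_{t_i}|\le\sqrt{2\lambda(|t_i|-|t_l|)} .
\]
If $|t_i|\le2|t_l|$, the two means thus differ by at most $\sqrt{2\lambda/|t_l|}$. By \eqref{eq:greedy} again, $|\oY_{t_l}-\oY_{t_{l-1}}|\le\sqrt{\lambda/|t_l|}$.

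Now climb from $t_m$ to $t_0$ in rounds. From the current node $u$, move to the highest node on the path with size at most $2|u|$. Unless that node is $t_0$, move on to its parent. A round changes the mean by at most $(1+\sqrt2)\sqrt{\lambda/|u|}$, and every round before the last at least doubles the size. The total change is at most $\frac{1+\sqrt2}{1-2^{-1/2}}\sqrt{\lambda/|t_m|}$. The square of this constant is less than $68$, which proves \eqref{eq:path}.

\emph{Step 2: a recursion.} For an interval $u$, let $E(u)=\sum_{I\in\Pi}|I\cap u|(\oY_{I\cap u}-\oY_u)^2$. Refining a partition cannot decrease the variance it explains. Hence, if $u$ is divided into intervals $u_i$,
\begin{equation}\label{eq:sub}
E(u)\le\sum_i|u_i|(\oY_{u_i}-\oY_u)^2+\sum_iE(u_i).
\end{equation}
A \emph{cut} is a boundary between consecutive nonempty cells of $\Pi$. An interval \emph{contains} a cut if it has observations on both sides of it. If $u$ contains no cut, then $E(u)=0$. In particular, this holds for the leaves. Call a node $t$ \emph{special} if it contains a cut and either $\Gamma(t)>\lambda$ or neither daughter contains all the cuts of $t$.

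Start at a node $t_0$ that contains a cut, and follow the daughter containing all its cuts until the first special node $t_m$. The two pieces of $t_0\setminus t_m$ contain no cuts. By \eqref{eq:sub}, \eqref{eq:greedy}, and \eqref{eq:path}, we have $E(t_0)\le70\lambda+E(t_m)$; this is trivial if $m=0$. Applying \eqref{eq:sub} to the daughters $t_L,t_R$ of $t_m$ then gives
\[
E(t_0)\le70\lambda+\Gamma(t_m)+E(t_L)+E(t_R).
\]
Iterating from the root, we obtain $E(\mathrm{root})\le\sum_{t\text{ special}}(70\lambda+\Gamma(t))$.

\emph{Step 3: counting.} By the choice of $\lambda$, fewer than $K$ nodes have $\Gamma(t)>\lambda$, and their values sum to at most $G_{j,K}$. Next, the subtree of a node with $k\ge1$ cuts has at most $2k-1$ nodes that contain a cut and do not pass all their cuts to one daughter. This follows by induction on the size of the subtree. Indeed, if the daughters contain $k_1,k_2<k$ cuts, then $k_1+k_2\le k$ and $1+(2k_1-1)_++(2k_2-1)_+\le2k-1$. There are thus at most $3K$ special nodes, and
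\[
E(\mathrm{root})\le210K\lambda+G_{j,K}+2K\lambda=213\,G_{j,K}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tdi}]
\emph{Irrelevant variables.} Let $j\notin\calS$, condition on the values of $X_j$, and let $Z=(Y_i-\BE Y)_{i\le n}$. For a split with $N_L$ and $N_R$ observations in its daughters, put
\[
\psi_t=\sqrt{\frac{N_LN_R}{N_L+N_R}}\Big(\frac{\one_{t_L}}{N_L}-\frac{\one_{t_R}}{N_R}\Big)\in\BR^n .
\]
These are the unbalanced Haar vectors \cite{Fry}. Within one tree they are orthonormal, and $n\Gamma(t)=\langle Z,\psi_t\rangle^2$. There are at most $\binom{n+1}3\le n^3/6$ possible vectors.

Let $P$ be a fixed orthogonal projection of rank $K$, and let $\xi$ be an independent standard Gaussian vector. Then
\[
\BE e^{\|PZ\|^2/(4\sigma^2)}=\BE e^{\langle P\xi,Z\rangle/(\sqrt2\sigma)}\le\BE e^{\|P\xi\|^2/4}=2^{K/2}.
\]
Apply Markov's inequality and a union bound over all orthonormal sets of unbalanced Haar vectors. This gives
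\[
\BP(R_j>16\sigma^2/n)\le\sum_{K\ge1}\big(\sqrt2\,n^3/6\big)^Kn^{-4K}p^{-4}\le\frac1{np^4}.
\]

\emph{Relevant variables.} Let $j\in\calS$, $U=h_j(X_j)$, and $\nu=\Var(U)$. By Lemma \ref{lem:var}, $\widehat\Var(U)\ge\nu/2$ except with probability $3e^{-n\nu/(128B^2)}$. Condition on the intervals to which the observations belong. By Hoeffding's lemma, the $Y_i-U_i$ are then independent and sub-Gaussian with parameter $B^2+\sigma^2$. Hence $\widehat\Cov(U,Y-U)\ge-(\widehat\Var(U)\,\nu/8)^{1/2}$ except with probability $e^{-n\nu/(16(B^2+\sigma^2))}$. On both events, Lemma \ref{lem:tree} and the Cauchy--Schwarz inequality give
\[
213\,G_{j,K}\ge\frac{\widehat\Cov(U,Y)^2}{\widehat\Var(U)}\ge\big(\sqrt{\nu/2}-\sqrt{\nu/8}\big)^2=\frac\nu8 .
\]
Since $30000>16\cdot8\cdot213$, condition \eqref{eq:step} yields $R_j>16\sigma^2/n$. It also bounds the failure probability by $4(np)^{-234}\le1/(np^4)$. A union bound over all $j$ proves the first assertion.

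It remains to verify \eqref{eq:step} under \eqref{eq:tdirate}. Let $f=f_j-\BE Y$, and let $\|\cdot\|$ be the $L^2$ norm for the law of $X_j$, so that $\|f\|^2\ge v$.

\emph{Smooth projections.} We use a binning argument that goes back to Ingster; see \cite{APS}. Divide $[0,1]$ into $m$ equal intervals, and divide each of them into $r+1$ equal cells. Let $\mathcal A$ be the operator that averages over each cell. A polynomial of degree at most $r$ with mean zero on $r+1$ disjoint cells has $r+1$ roots, and so vanishes. By equivalence of norms and rescaling, there is $c_r\in(0,1]$ such that $\|\mathcal Aq\|\ge c_r\|q\|$ whenever $q$ is such a polynomial on each of the $m$ intervals.

Taylor's theorem provides a $q$ of this form with $\|f-q\|\le Lm^{-d}$. Take $m=\lceil(4L/(c_r\sqrt v))^{1/d}\rceil$. Then
\[
\|\mathcal Af\|\ge c_r\|f\|-2Lm^{-d}\ge c_r\sqrt v/2 .
\]
So $\Var(h_j(X_j))\ge c_r^2v/4$ with $K=(r+1)m\lesssim1+v^{-1/(2d)}$. The first condition in \eqref{eq:tdirate} now implies \eqref{eq:step} if $C$ is large.

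\emph{Monotone projections.} Let $b_k=2^{k-1}\sqrt v$. Since $f$ is monotone and $|f|\le2B$, the sets
\[
\{|f|\le b_0\},\qquad\{b_{k-1}<\pm f\le b_k\},\quad1\le k\le\lceil\log_2(4B/\sqrt v)\rceil,
\]
form a partition into intervals. Let $q$ equal $0$ on the first set and $\pm b_{k-1}$ on the others. Then $(f-q)^2\le v/4+f^2/4$, so $\|f-q\|^2\le\|f\|^2/2$. The conditional mean is the best approximation by a step function on this partition, and hence $\Var(h_j(X_j))\ge v/2$. Under the second condition in \eqref{eq:tdirate}, we have $K=2\lceil\log_2(4B/\sqrt v)\rceil\lesssim\log n$, and \eqref{eq:step} follows if $C$ is large.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{APS} E. Arias-Castro, B. Pelletier, and V. Saligrama. Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. \emph{J. Nonparametr. Stat.}, 30, 2018.
\bibitem{BHS} K. Banihashem, M. Hajiaghayi, and M. Springer. Optimal sparse recovery with decision stumps. \emph{AAAI}, 2023. arXiv:2303.04301.
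\bibitem{BFOS} L. Breiman, J. Friedman, R. Olshen, and C. Stone. \emph{Classification and Regression Trees}. Wadsworth, 1984.
\bibitem{BS} C. Butucea and N. Stepanova. Adaptive variable selection in nonparametric sparse additive models. \emph{Electron. J. Stat.}, 11, 2017.
\bibitem{CKT} M. D. Cattaneo, J. M. Klusowski, and P. M. Tian. On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv:2211.10805, 2022.
\bibitem{CD} L. Comminges and A. Dalalyan. Tight conditions for consistency of variable selection in the context of high dimensionality. \emph{Ann. Statist.}, 40, 2012.
\bibitem{DE} D. A. Darling and P. Erd\H{o}s. A limit theorem for the maximum of normalized sums of independent random variables. \emph{Duke Math. J.}, 23, 1956.
\bibitem{DZ} A. Dembo and O. Zeitouni. \emph{Large Deviations Techniques and Applications}. Second edition, Springer, 1998.
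\bibitem{FFS} J. Fan, Y. Feng, and R. Song. Nonparametric independence screening in sparse ultra-high-dimensional additive models. \emph{J. Amer. Statist. Assoc.}, 106, 2011.
\bibitem{FL} J. Fan and J. Lv. Sure independence screening for ultrahigh dimensional feature space. \emph{J. R. Stat. Soc. B}, 70, 2008.
\bibitem{Fry} P. Fryzlewicz. Unbalanced Haar technique for nonparametric function estimation. \emph{J. Amer. Statist. Assoc.}, 102, 2007.
\bibitem{KW} Z. Kabluchko and Y. Wang. Limiting distribution for the maximal standardized increment of a random walk. \emph{Stochastic Process. Appl.}, 124, 2014.
\bibitem{Kaz} S. J. Kazemitabar, A. A. Amini, A. Bloniarz, and A. Talwalkar. Variable importance using decision trees. \emph{NeurIPS}, 2017.
\bibitem{K20} J. M. Klusowski. Sparse learning with CART. \emph{NeurIPS}, 2020.
\bibitem{KT} J. M. Klusowski and P. M. Tian. Nonparametric variable screening with optimal decision stumps. arXiv:2011.02683, 2020. Conference version in \emph{AISTATS}, PMLR 130:748--756, 2021.
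\bibitem{KT24} J. M. Klusowski and P. M. Tian. Large scale prediction with decision trees. \emph{J. Amer. Statist. Assoc.}, 119, 2024. arXiv:2104.13881.
\bibitem{Li} X. Li, Y. Wang, S. Basu, K. Kumbier, and B. Yu. A debiased MDI feature importance measure for random forests. \emph{NeurIPS}, 2019.
\bibitem{Lig} A. A. Ligun. Inequalities for upper bounds of functionals. \emph{Analysis Math.}, 2, 1976.
\bibitem{Mas} P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 18, 1990.
\bibitem{MW} R. Mazumder and H. Wang. On the convergence of CART under sufficient impurity decrease condition. \emph{NeurIPS}, 2023.
\bibitem{RLLW} P. Ravikumar, J. Lafferty, H. Liu, and L. Wasserman. Sparse additive models. \emph{J. R. Stat. Soc. B}, 71, 2009.
\bibitem{Shao} Q.-M. Shao. On a conjecture of R\'ev\'esz. \emph{Proc. Amer. Math. Soc.}, 123, 1995.
\bibitem{XCT} Z. Xu, Y. Cai, and Y. S. Tan. On stopping rules and spatial adaptation for CART. arXiv:2608.15649, 2026.
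\end{thebibliography}

\end{document}
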